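# A LOWER BOUND FOR TESTS OF INDEPENDENCE AGAINST A LATTICE OF NARROW PEAKS WITH SMOOTH UNKNOWN MARGINALS

Claude

*Autonomous unpublished manuscript*

Independence is tested against a known copula consisting of a periodic lattice of narrow peaks. The marginal densities are unknown members of a Hölder ball of order $s$. The order of the smallest detectable height is determined for square peaks and every $s\ge0$, and for rectangular peaks when $s\ne1$. There is an upper limit on the number of peaks, which allows at least $n/\log n$ in each direction for a sample of size $n$. For square peaks of width $b$ the squared height is of order $n^{-1}(1+\min\{(nb^2)^{-1},b^{-1/(s+1)}\})$. In these cases, and up to $n/\log n$ peaks in each direction, rank tests attain the best order exactly down to the width $n^{-(s+1)/(2s+1)}$. The lower bound uses marginals that are random on many scales.

*AMS subject classifications.* Primary 62G10; Secondary 62C20, 62H15.

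*Key words and phrases.* Test of independence, local alternatives, unknown marginals, quadratic measure, rank tests, minimax lower bound.

**1. Introduction.** Consider $n$ independent observations $(X_i,Y_i)$ from the density

$$f(x,y)=g(x)h(y)\,[1+\varepsilon\,u(M_1G(x),M_2H(y))],\qquad 0\le\varepsilon\le1,\tag{1}$$

on the unit square. Here $g,h$ are the marginal densities, $G,H$ are their distribution functions, and $u$ is periodic. The dependence thus consists of $M_1M_2$ peaks of a common shape, placed at quantiles of the marginals. The hypothesis is $\varepsilon=0$.

Two points in Rosenblatt's paper [16] lead to this problem. First, for bandwidths with $nb^2\to\infty$ and $b=o(n^{-1/5})$, his quadratic measure has the same limiting variance whether the marginals are given or estimated. Second, his last section shows that a test based on a density estimate can detect a narrow peak missed by the usual tests based on the sample distribution function, and it suggests sums of such peaks as alternatives. We ask how narrow the peaks can be before estimation of the marginals must cost something, and how large the cost then is. We also ask when one can improve on every rank test, rather than only on particular tests such as that of [7].

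The answers involve the following quantities. Put $k=n^{1/(2s+1)}$ and

$$L_i=1+\min\{M_i^2/n,\ M_i^{1/(s+1)}\},\qquad k_1=\max\{k,L_1\},$$

$$R=1+\min\{M_2^2/n,\ M_2k_1^{-s}\},\qquad D=\min\{L_2,\ (L_1R)^{1/2}\}.\tag{2}$$

Three assumptions are used.

a1. The fixed function $u\not\equiv0$ is twice continuously differentiable and has period one in each variable. Its integral over a period in either variable is zero, and $|u|\le1$. The integers $1\le M_1\le M_2$ may depend on $n$.

a2. For a fixed $s\ge0$, both marginals belong to the class $\mathcal F_s$ of densities $g$ on $[0,1]$ with $\|g-1\|_{C^s}\le\frac12$. The norm is the usual Hölder norm, and is the supremum norm if $s=0$.

a3. $R=O(n/\log^2n)$. This holds in particular if $M_2\le n/\log n$.

A test may depend on $u,M_1,M_2,s$ and $\varepsilon$. The level $\alpha\in(0,1)$ is fixed.

THEOREM 1. *Assume* a1–a3, *and let $s\ne1$ or $M_1=M_2$. Suppose that $n\varepsilon^2/D\to0$. Then any test whose size is at most $\alpha$ for all $g,h\in\mathcal F_s$ has power at most $\alpha+o(1)$ against* (1) *for some $g,h\in\mathcal F_s$.*

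THEOREM 2. *Assume* a1–a3 *and let $n\varepsilon^2/D\to\infty$. There are tests that have level $\alpha$ under independence whatever the marginals, and whose power against* (1) *tends to one uniformly in $g,h\in\mathcal F_s$. If $s=0$ they depend only on the ranks.*

When both conclusions hold we call $D$, or any quantity of the same order, the *boundary*. If the marginals are known the boundary is 1.

COROLLARY 1. *Assume* a1, a2 *and $M_1=M_2=M\le(n/\log^2n)^{s+1}$. The boundary is*

$$1+\min\{M^2/n,\ M^{1/(s+1)}\}.$$

COROLLARY 2. *Assume* a1, a2 *and $M_2\le n/\log n$. The boundary for rank tests is*

$$D_0=(1+M_1^2/n)^{1/2}(1+M_2^2/n)^{1/2}.$$

*If $s\ne1$ or $M_1=M_2$, it has the order of the boundary for all tests if and only if $M_2=O(n^{(s+1)/(2s+1)})$.*

Write $b=1/M_2$. Then $D$ is bounded exactly when $nb^2$ stays away from zero. So the scale in Rosenblatt's bandwidth condition is also the scale at which unknown marginals begin to affect the rate of every test.

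Earlier work finds no such cost in two neighboring problems. For local alternatives of a fixed shape there are asymptotically optimal rank tests [4]. For an unknown shape in a smoothness class, the minimax rates [1], [6], [14] are those of testing goodness of fit. The closest work known to us is [3], on sparse dependence. There a rank test reaches the boundary for known marginals in only part of the range, and the rest is left open. Theorem 1 bounds the cost from below for all tests, even when the marginals are smooth.

An unknown marginal turns a periodic signal into a chirp, as studied in [8]. Our prior adapts the unpredictable paths of [5] and [10], which were used for lower bounds in detection in [2].

**2. Proofs.** Parts A–D prove Theorem 1, and parts E and F prove Theorem 2. We write $e(x)=\exp(2\pi ix)$. The positive constants $c,C$ may depend on $s,u,\alpha$ and may change from line to line. By a1,

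$$u(x,y)=\sum_{p,q\ne0}u_{pq}\,e(px+qy),\qquad\sum|u_{pq}|<\infty .$$

Since $n=k^{2s+1}$, the definitions (2) give

$$R\asymp L_2=1+M_2^2/n\qquad\text{if }M_2\le k^{s+1},\tag{3}$$

$$L_2\asymp M_2^{1/(s+1)},\quad k\le k_1\le2M_2^{1/(s+1)},\quad R\asymp M_2k_1^{-s}\qquad\text{if }M_2>k^{s+1}.\tag{4}$$

In both cases $L_1\le L_2\le CR$. If $M_1=M_2$ then $R\asymp L_2$, so Corollary 1 follows from the theorems.

A. *Permanents.* Related estimates, also based on doubly stochastic matrices, appear in [15] and [11].

LEMMA 1. *Let $(a_{ij})$ be a real $n\times n$ matrix with $|a_{ij}-1|\le\delta\le1/70$, and let $\bar a$ be the average entry. Then*

$$\operatorname{per}(a)/n!\le(1+C\delta^2)\exp\{n(\bar a-1)\}.$$

By Sinkhorn's theorem [18], $a_{ij}=r_ir_j'b_{ij}$ with positive factors, where each row and column of $(b_{ij})$ has average one. Hence

$$\sum_i\log(r_ir_i')=n^{-1}\sum_{i,j}b_{ij}\log(a_{ij}/b_{ij})\le n(\bar a-1).$$

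It remains to bound $\operatorname{per}(b)$. The ratios $b_{ij}b_{i'j'}/(b_{ij'}b_{i'j})$ lie between $\kappa^{-1}$ and $\kappa=(1+\delta)^2/(1-\delta)^2$. Clearing the denominator and averaging over $i',j'$ gives $\kappa^{-1}\le b_{ij}\le\kappa$. Thus $d_{ij}=b_{ij}-1$ satisfies $|d_{ij}|\le5\delta$. Now

$$\frac{\operatorname{per}(b)}{n!}=1+\sum_{m=1}^n\frac{(n-m)!}{n!\,m!}\sum\prod_{t=1}^md_{i_tj_t},\tag{5}$$

where the inner sum is over distinct $i_1,\dots,i_m$ and distinct $j_1,\dots,j_m$.

The indicator that the $i_t$ are distinct equals $\sum_\sigma\operatorname{sgn}(\sigma)1\{i_{\sigma(t)}=i_t\text{ for all }t\}$, summed over the permutations of $m$ symbols. Insert this for both sets of indices. A permutation with a fixed point contributes zero, because the rows and columns of $d$ sum to zero. So the inner sum is at most $(5\delta)^mv_m^2$ in modulus, where $v_m$ is the sum of $n^{\text{number of cycles}}$ over permutations without fixed points.

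We have $v_1=0$ and, for $0<z\le\frac12$,

$$\sum_mv_mz^m/m!=\exp\Big(n\sum_{l\ge2}z^l/l\Big)\le e^{nz^2}.$$

Take $z^2=m/(4n)$ and use $\binom nm\ge(n/m)^m$. The $m$th term of (5) is then at most $(20\sqrt e\,\delta)^m\le(35\delta)^m$. Summing over $m\ge2$ proves the lemma.

B. *A random phase.* Let $A\ge1$, with $A=1$ if $s=1$. Set

$$T=\min\{A^{1/2},A^{1/(s+1)}\},$$

and let $J$ be the integer with $2^J\le T<2^{J+1}$. Put $\kappa_l=(1+\min\{l,J-l\})^2$, so that $\sum_{l=0}^J\kappa_l^{-1}\le C$.

Fix a $C^\infty$ function $\chi$ supported in $(-1,2)$ with $\chi(t)=t$ on $[0,1]$. Let $\xi,\bar\xi,\xi_{lj}$ be independent, with a fixed $C^\infty$ density supported in $[-1,1]$. Then $|Ee(t\xi)|\le C(1+|t|)^{-4}$. Define

$$\Xi(t)=A\xi\chi(t)+A\bar\xi\chi(t)^2+\sum_{l=0}^J4^{J-l}\kappa_l^2\sum_{j=0}^{2^l-1}\xi_{lj}\,\chi(2^lt-j).$$

This function is supported in $(-1,2)$, and

$$\|\Xi\|_{C^{s+1}}\le CA+C4^J\sum_{l=0}^J\kappa_l^22^{l(s-1)}\le CA.\tag{6}$$

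Indeed the sum has the order of its first term if $s<1$, and of its last term if $s>1$.

LEMMA 2. *Let $p\neq0$ be an integer. Let $\mu$ be a complex measure on $[0,1)$ whose variation on any interval of length $1/A$ is at most $1/A$. Then $Z=\int e(p\Xi)\,d\mu$ satisfies, uniformly in $p$ and $\mu$,*

$$E(|Z|^2\mid\text{all variables except }\xi)\le C/A,\tag{7}$$

$$\big\|\,|Z|^2e^{cT|Z|}1\{T|Z|>1\}\big\|_{4/3}\le C/A.\tag{8}$$

Write $Z(I)$ for the integral over $I$. Let $I=[j2^{-l},(j+1)2^{-l})$. On $I$ the coefficient of $\xi_{lj}$ is linear, with slope $\nu_l=4^J2^{-l}\kappa_l^2\le CA$. Integrating over $\xi_{lj}$ alone gives

$$E_{\xi_{lj}}|Z(I)|^2\le C\int_I\!\int_I\frac{d|\mu|(t)\,d|\mu|(t')}{(1+\nu_l|t-t'|)^2}\le\frac{C2^{-l}}{\nu_l}\le\frac C{T^2\kappa_l^2}.\tag{9}$$

The same computation with $\xi$ and slope $A$ gives (7).

We next obtain an exponential moment from conditional second moments, in the manner of [13]. For $0\le m\le2^J$ let $x_m=m2^{-J}$ and $S_m=Z([0,x_m))$. Let $\mathcal A_m$ be generated by $\xi,\bar\xi$ and those $\xi_{lj}$ with $(j-1)2^{-l}<x_m$. Then $S_m$ is $\mathcal A_m$-measurable, and $|S_m-S_{m-1}|\le C/T$.

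Call a dyadic interval of level at most $J$ *fresh* if it lies to the right of $x_m$, at a distance at least its own length. Its variable $\xi_{lj}$ is then independent of $\mathcal A_m$. The maximal fresh intervals partition $[x_m+2^{-J},1)$. A maximal one of length $2^{-l}$ starts in $[x_m+2^{-l},x_m+3\cdot2^{-l})$, so there are at most two on each level. By (9) and Minkowski's inequality,

$$E(|Z-S_m|^2\mid\mathcal A_m)\le CT^{-2}\Big(1+\sum_l\kappa_l^{-1}\Big)^2\le CT^{-2}.$$

The martingale $Z_m=E(Z\mid\mathcal A_m)$, with $Z_{-1}=0$, therefore satisfies $E(|Z-Z_{m-1}|^2\mid\mathcal A_m)\le\beta^2$ for all $m$, where $\beta=C/T$. The martingale John–Nirenberg inequality [9] states that this condition implies $Ee^{c|Z|/\beta}\le C$ with absolute constants. Thus

$$Ee^{cT|Z|}\le C.\tag{10}$$

If $s\le1$ then $T^2=A$, and (10) gives (8) with a smaller $c$.

Now let $s>1$. Put $v=t_1+t_2-t_3-t_4$, and note that

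$$t_1^2+t_2^2-t_3^2-t_4^2=2(t_1-t_3)(t_1-t_4)+O(|v|).$$

Integration over $\xi$ and $\bar\xi$ yields

$$E|Z|^4\le C\int(1+A|v|)^{-2}(1+A|t_1-t_3||t_1-t_4|)^{-2}\prod_{i=1}^4d|\mu|(t_i),$$

where two powers of $1+A|v|$ have absorbed the term $O(|v|)$. The integrand changes by a bounded factor when its arguments move by $1/A$. We may therefore replace $|\mu|$ by Lebesgue measure, and find $E|Z|^4\le CA^{-2}\log(2A)$.

By Hölder's inequality, (7) and (10), the left side of (8) is at most

$$\|Z^2\|_2\,\|e^{cT|Z|}\|_8\,P(T|Z|>1)^{1/8}\le CA^{-1}(\log2A)^{1/2}(T^2/A)^{1/8}$$

for small $c$. Since $T^2/A$ is a negative power of $A$, (8) follows.

C. *Random marginal densities.* Let $M$ and $K$ be positive integers and let $A$ be as in part B. Suppose that, for a sufficiently small constant $\delta$,

$$AK^{s+1}\le\delta M,\qquad nA^2K\le\delta M^2,\qquad AK=O(n/\log^2n).\tag{11}$$

Regard $[0,1)$ as a circle and put $t=6Kx$. Fix a $C^\infty$ function $w$ equal to 0 for $t\le-\frac23$ and to 1 for $t\ge-\frac13$. For $0\le j<K$ let $\theta_j=(\vartheta_j,\Xi_j)$, where $\vartheta_j$ is uniform on $[0,1]$, $\Xi_j$ is a copy of $\Xi$, and all are independent. For $-1\le t<6K-1$ set

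$$\Theta(x)=\sum_{j=0}^{K-1}\big\{\Xi_j(t-3j)+\vartheta_j[w(t-3j)-w(t-3j-3K)]\big\}.$$

This is a smooth function on the circle.

*Block* $j$ is the arc $3j-1\le t<3j+2$ together with the opposite arc. On this block $\Theta'$ depends only on $\theta_j$ and has integral zero. On the cell $I_j=\{3j\le t<3j+1\}$,

$$\Theta(x)=\vartheta_0+\dots+\vartheta_j+\Xi_j(t-3j).\tag{12}$$

Rotate $\bigcup I_j$ by the six amounts in $\{0,1,2\}/(6K)+\{0,\frac12\}$. The resulting sets partition the circle. Let $\Theta_1,\dots,\Theta_6$ be independent copies of $\Theta$ rotated by these amounts, the first by zero, and put

$$g_a=1+6\Theta_a'/M,\qquad g=\tfrac16\sum_{a=1}^6g_a .$$

By (6) and (11), these densities belong to $\mathcal F_s$, and $|g_a-1|\le CAK/M$. Moreover

$$MG(x)=Mx+\sum_a\Theta_a(x)+\text{constant}.\tag{13}$$

Given $g$, draw $X_1,\dots,X_n$ by first choosing a uniform *label* $a$ and then sampling from $g_a$. The labels are included in the data. Each $g_a$ gives mass exactly $1/K$ to each of its blocks. Hence labels and block memberships are independent of the parameters, and the posterior distribution is a product over labels and blocks.

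Let $G^*$ be a fresh draw from the posterior. Thus $G$ and $G^*$ are independent and identically distributed given the data. Let $\Omega$ be the event that no arc of length $1/(6AK)$ contains more than $n/(AK)$ observations. By (11) and the Chernoff bound, $P(\Omega)\to1$.

LEMMA 3. *For nonzero integers $p,p^*$ let*

$$W=n^{-1}\sum_ie\big(pMG(X_i)+p^*MG^*(X_i)\big).$$

*Under* (11), *uniformly in $p,p^*$,*

$$E(e^{\lambda|W|};\Omega)\le C\exp\{C\lambda^2/(AK)\},\qquad0\le\lambda\le cKT.\tag{14}$$

Split $W$ according to the six rotated sets. By Hölder's inequality and symmetry, it suffices to treat the part $W_1$ coming from $\bigcup I_j$.

Condition on the labels, on the observations with labels $a\ne1$, on both copies of $\Theta_a$ for $a\ne1$, and on the block memberships of the observations with label 1. Let $N_j$ of the latter lie in block $j$. We may assume that $N_j\le12n/K$ for every $j$, since otherwise $\Omega$ fails. The $K$ triples consisting of these $N_j$ observations, $\theta_j$ and $\theta_j^*$ are now independent.

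By (12) and (13), $K|W_1|$ is the modulus of

$$U=\sum_j\tau_0\cdots\tau_{j-1}Z_j,\qquad\tau_j=e(p\vartheta_j+p^*\vartheta_j^*),\qquad Z_j=\int e(p^*\Xi_j^*)\,d\mu_j .$$

The measure $\mu_j$ has an atom of modulus $K/n$ at $6KX_i-3j$ for each $X_i\in I_j$, of any label. It is a function of the $j$th triple that does not involve $\Xi_j^*$. On $\Omega$ it satisfies the hypothesis of Lemma 2. Replace $\mu_j$ by zero whenever it does not, which changes nothing on $\Omega$.

Fix $j$. Let $\ell_\theta$ be the likelihood of the $N_j$ observations relative to the uniform law on the block, and let $\bar\ell$ be its prior average. Let $E_0$ refer to the law of the triple in which $\theta_j^*$ is instead drawn independently from the prior. The actual law has density $\rho=\ell_{\theta_j^*}/\bar\ell$ relative to that law. By Jensen's inequality and (11),

$$E_0\rho^4\le\sup_{\theta,\theta^*}\int\ell_{\theta^*}^4\ell_\theta^{-3}\le\{1+C(AK/M)^2\}^{N_j}\le e^{C\delta}\le\tfrac32 .$$

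Since $E_0\tau_j=0$, it follows that

$$|E\tau_j|\le E_0|\rho-1|\le\tfrac12.\tag{15}$$

Let $\xi$ denote the first coefficient of $\Xi_j^*$. For each fixed value $\theta^*$ of $\theta_j^*$, the $E_0$-mean of $\rho$ is one. The $E_0$-mean of $|\partial\rho/\partial\xi|$ is

$$\int|\partial\ell_{\theta^*}/\partial\xi|\le CN_j^{1/2}AK/M\le C,$$

because the score is a sum of $N_j$ independent centered terms of size $O(AK/M)$. Hence $E_0\sup_\xi\rho\le C$.

Use this bound and (7) on the event $T|Z_j|\le1$. On its complement use (8) and the bound on $E_0\rho^4$. The result is

$$E|Z_j|^2e^{cT|Z_j|}\le C/A.\tag{16}$$

Define $m_K=0$ and $m_j=EZ_j+m_{j+1}E\tau_j$. By (15) and (16), $|m_j|\le CA^{-1/2}\le C/T$. The variables $d_j=Z_j+\tau_jm_{j+1}-m_j$ have mean zero and again satisfy (16). Telescoping gives

$$U=m_0+\sum_j\tau_0\cdots\tau_{j-1}d_j .$$

For complex $z$ with $|z|\le cT$,

$$Ee^{\operatorname{Re}zd_j}\le1+|z|^2E|d_j|^2e^{cT|d_j|}\le e^{C|z|^2/A}.$$

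Integrate out the triples one at a time, starting from the last. Since $|\tau_j|=1$, this gives $Ee^{\operatorname{Re}zU}\le Ce^{CK|z|^2/A}$. Apply the bound to the four values $z=\pm2\lambda/K,\ \pm2i\lambda/K$ to obtain (14).

Since $|W|\le1$, the bound $C\exp(C\lambda^2/K)$ holds in (14) for all $\lambda\ge0$. Therefore

$$E(e^{cK|W|^2};\Omega)\le C.\tag{17}$$

D. *The second moment.* Choose $g$ and $h$ independently, by the construction of part C with $M=M_1$ and $M=M_2$. Denote the corresponding sums by $W^X,W^Y$ and the events by $\Omega_X,\Omega_Y$.

For $g$ take $A=1$ and $K=\lfloor\delta(L_1-1)\rfloor$. Then (11) holds, and (17) gives

$$E(e^{cL_1|W^X|^2};\Omega_X)\le C.\tag{18}$$

If this $K$ is zero, take $g=1$ and let $\Omega_X$ be the sure event. Then $L_1$ is bounded and (18) is trivial.

For $h$ we shall arrange that

$$E(e^{\lambda|W^Y|};\Omega_Y)\le Ce^{C\lambda^2/R},\qquad0\le\lambda\le cD.\tag{19}$$

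If $M_2\le k^{s+1}$ or $M_1=M_2$, then $R\asymp L_2\ge D$, and the preceding choice with $L_2$ in place of $L_1$ does this. Otherwise $s\ne1$, and we take

$$K=\lfloor\gamma k_1\rfloor,\qquad A=1+M_2k_1^{-s-1}$$

with a small constant $\gamma$. By (4), $A\asymp M_2k_1^{-s-1}$, and so

$$AK^{s+1}\le C\gamma M_2,\qquad nA^2K\le C\gamma M_2^2,\qquad AK\asymp R .$$

Thus (11) holds. Also $KT\asymp\min\{(k_1R)^{1/2},L_2\}\ge D$, so (19) follows from Lemma 3.

Let $\Omega=\Omega_X\cap\Omega_Y$. Expectations now refer to the mixture over $g,h$ with $\varepsilon=0$, under which the two coordinates are independent. Apply (19) with $\lambda=cD|W^X|$, and then (18). Since $D^2\le L_1R$, for small $c$

$$E(e^{cD|W^X||W^Y|};\Omega)\le C.\tag{20}$$

The likelihood ratio of the alternative mixture to the null mixture is

$$\Lambda=E\Big(\prod_i[1+\varepsilon u(M_1G(X_i),M_2H(Y_i))]\ \Big|\ \text{data}\Big).$$

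Permuting the labelled $Y_i$ changes neither their law, nor the posterior of $H$, nor $\Omega$. Hence $E(\Lambda^2;\Omega)=E(\operatorname{per}(a)/n!\,;\Omega)$, where

$$a_{ij}=[1+\varepsilon u(M_1G(X_i),M_2H(Y_j))]\,[1+\varepsilon u(M_1G^*(X_i),M_2H^*(Y_j))].$$

We have $D\le CR=O(n)$, so $\varepsilon\to0$ and Lemma 1 applies. Write

$$n(\bar a-1)=\varepsilon V+\varepsilon V^*+n\varepsilon^2V_2 .$$

Here

$$V=\sum_{p,q}u_{pq}\Big[n^{-1/2}\sum_ie(pM_1G(X_i))\Big]\Big[n^{-1/2}\sum_je(qM_2H(Y_j))\Big],$$

and $V^*$ has the same law. The $G(X_i)$ and $H(Y_j)$ are independent uniform variables. Hoeffding's inequality and convexity therefore give $Ee^{c|V|}\le C$.

Further, $|V_2|$ is at most a sum of products $|W^X||W^Y|$ with the summable weights $|u_{pq}u_{p^*q^*}|$. By (20) and convexity, $E(e^{cD|V_2|};\Omega)\le C$.

Put $\eta=\varepsilon+n\varepsilon^2/D$, which tends to zero. The last two bounds show that $E\exp\{c\eta^{-1}n|\bar a-1|1_\Omega\}\le C$. By Lemma 1 and Jensen's inequality,

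$$E(\Lambda^2;\Omega)\le(1+C\varepsilon^2)\,C^{\eta/c}\to1 .$$

Each coordinate has the same law under both mixtures, so $E(\Lambda;\Omega)\to1$ as well. It follows that $E|\Lambda-1|\to0$. A test of size at most $\alpha$ thus has average power at most $\alpha+o(1)$ under our prior, even if it is given the labels. This proves Theorem 1.

E. *Candidates for the marginals.* Divide the sample into three parts of size $m=\lfloor n/3\rfloor$. Fix a small $\eta>0$, on which constants may now depend.

LEMMA 4. *Assume* a1–a3. *From the first part one can construct lists $\mathcal G,\mathcal H_1,\mathcal H_2$ of at most $e^{CL_1},e^{CL_2},e^{CL_1}$ functions, and a partition of $[0,1]$ into $B$ intervals with $R\le B\le CR$. For large $n$ and all $g,h\in\mathcal F_s$, the following hold with probability at least $1-\eta$.*

(i) *Some $\tilde G\in\mathcal G$ satisfies $M_1^2\int(\tilde G-G)^2dG\le\eta$.*

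(ii) *Some $\tilde H\in\mathcal H_1$ satisfies $M_2^2\int(\tilde H-H)^2dH\le\eta$.*

(iii) *Some $\tilde H\in\mathcal H_2$ satisfies the inequality in* (ii) *after a suitable constant is added on each interval. Each interval has $H$-probability at most $2/B$.*

*If $s=0$, the construction uses only ranks.*

There is one construction for each term of the minima in (2).

Suppose first that the relevant minimum is $M^2/n$, where $M$ is $M_1$ or $M_2$. By a3 this is always so for $s=0$ and large $n$. We use the notation of the first coordinate. Let $U_i=G(X_{(i)})$, with $U_0=0$ and $U_{m+1}=1$, and let $\hat G=i/(m+1)$ on $[X_{(i)},X_{(i+1)})$. Cut the line at the order statistics with indices $i_j=\lfloor j(m+1)/B'\rfloor$, where $B'$ is an integer of the size of a large multiple of $1+M^2/n$. Since $B'=O(n/\log^2n)$, with probability tending to one every interval has $G$-probability at most $2/B'$.

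Put $\Delta_j=U_{i_j}-i_j/(m+1)$. Representing the $U_i$ by normalized sums of exponential variables and using Doob's inequality, we get

$$E\max_{i_j\le i\le i_{j+1}}|U_i-i/(m+1)-\Delta_j|^2\le C/(nB')\tag{21}$$

with an absolute constant. Thus adding $\Delta_j$ to $\hat G$ on the $j$th interval leaves an integrated squared error $O_P(1/(nB'))$. Applied to the second coordinate, this gives (iii) with $\mathcal H_2=\{\hat H\}$ and $B=B'$.

For (i) and (ii), round each $\Delta_j$ to an integer multiple of $(nB')^{-1/2}$, which preserves the order of the error. By (21), the absolute increments of these integers have sum $O_P(B')$. There are at most $e^{C'B'}$ integer sequences of length $B'$ that start from zero and have total variation at most $CB'$. The corresponding corrections of $\hat G$ form the list.

Suppose next that the minimum is attained by the other term. For $\sigma>0$, a ball of $C^\sigma[0,1]$ has a uniform $r$-net with at most $\exp(Cr^{-1/\sigma})$ members [12]. Taking $\sigma=s+1$ and $r=\eta^{1/2}/M$ gives (i) and (ii).

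For (iii) we need a candidate $\tilde h$ with $\|\tilde h-h\|_2=O_P(k_1^{-s})$. If $k_1=L_1$, take an $L_1^{-s}$-net of $\mathcal F_s$. If $k_1=k$, take the projection density estimate by polynomials of degree $\lfloor s\rfloor$ on $\lceil k\rceil$ equal intervals. Its mean integrated squared error is $O(k^{-2s}+k/n)=O(k^{-2s})$.

Let $\tilde H(y)=\int_0^y\tilde h$, and use $B$ equal intervals. By Poincaré's inequality, the integrated squared error after adjusting the constants is $O_P(B^{-2}k_1^{-2s})$. Taking $B$ to be a large multiple of $R$ proves (iii).

F. *A linear test and a quadratic test.* Fix $p,q$ with $u_{pq}\ne0$, and condition on the first part of the sample. Let $(X_i,Y_i)$, $i\le m$, be the second part, and let $X_i^\circ$ be the first coordinates of the third. For candidates $\tilde G,\tilde H$ set

$$\zeta_i=\big[e(-pM_1\tilde G(X_i))-e(-pM_1\tilde G(X_i^\circ))\big]\,e(-qM_2\tilde H(Y_i)).$$

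Under independence, exchanging $X_i$ and $X_i^\circ$ preserves the law of the sample and changes the sign of $\zeta_i$. Under (1), if the candidates satisfy the inequalities in (i) and (ii) and $\eta$ is small, then

$$|E\zeta_i|=\varepsilon\Big|\iint u(M_1G,M_2H)\,e(-pM_1\tilde G-qM_2\tilde H)\,dG\,dH\Big|\ge\tfrac12\varepsilon|u_{pq}|.\tag{22}$$

The linear test rejects if $|\sum\zeta_i|>C(nL_2)^{1/2}$ for some pair in $\mathcal G\times\mathcal H_1$. For large $C$ it has level $\alpha$ for all marginals, by Hoeffding's inequality and a union bound. If $n\varepsilon^2/L_2\to\infty$, then (22) and Chebyshev's inequality show that its power tends to one on the event of Lemma 4.

The quadratic test uses pairs in $\mathcal G\times\mathcal H_2$ and the intervals $E_1,\dots,E_B$ of Lemma 4. Set

$$S=\sum_{j=1}^B\Big|\sum_{Y_i\in E_j}\zeta_i\Big|^2-\sum_i|\zeta_i|^2 .\tag{23}$$

Let $N$ be the largest number of the $Y_i$ in one interval. Reject if $S>C\{(nNL_1)^{1/2}+NL_1\}$ for some pair.

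Under independence, $S$ is conditionally a quadratic form in independent random signs. Its matrix $Q$ has zero diagonal, $\|Q\|_{HS}^2\le16nN$ and $\|Q\|\le4N$. The Hanson–Wright inequality [17] bounds the probability that such a form exceeds $C(x^{1/2}\|Q\|_{HS}+x\|Q\|)$ by $2e^{-x}$. With $x$ a large multiple of $L_1$, a union bound gives level $\alpha$.

Under (1), on the event of Lemma 4, we have $N\le Cn/B$ with probability tending to one, by a3. Since $L_1\le CB$, the critical value is then at most $Cn(L_1/B)^{1/2}$.

Take the candidates given by (i) and (iii), and let $z_j=E(\zeta_1;Y_1\in E_j)$. Adding a constant to $\tilde H$ on $E_j$ does not change $|z_j|$. So (22) gives $\sum|z_j|\ge c\varepsilon$, and

$$ES=m(m-1)\sum_j|z_j|^2\ge cn^2\varepsilon^2/B.$$

The variance formula for a $U$-statistic gives

$$\operatorname{Var}S\le C\{n^2/B+(n/B)\,ES\}.$$

If $n\varepsilon^2/(L_1R)^{1/2}\to\infty$, the mean is of larger order than both the critical value and the standard deviation. The conditional power therefore tends to one.

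Use the linear test if $D=L_2$, and the quadratic test otherwise. The power is at least $1-\eta-o(1)$, uniformly in $g,h$. Letting $\eta$ decrease to zero slowly proves Theorem 2.

**3. A comparison with tests based on ranks.** The size and power of a rank test do not depend on the marginals in (1). Theorems 1 and 2 with $s=0$ therefore give the boundary $D_0$ of Corollary 2.

If $M_2=O(k^{s+1})$, then $L_i\asymp1+M_i^2/n$, $k_1\asymp k$ and $R\asymp L_2$, so that $D\asymp D_0$. If $M_2/k^{s+1}\to\infty$ along a subsequence, then (4) gives

$$(D/D_0)^2\le nR/M_2^2\le Ck^{s+1}/M_2\to0 .$$

This proves Corollary 2.

The densities in [16] have two derivatives. For $s=2$ the boundaries for $n\varepsilon^2$ are as follows, for square peaks ($M_1=M_2=M$) and for ridges ($M_1=1$, $M_2=M$).

| Range of $M$ | Squares, all tests | Squares, rank tests | Ridges, all tests | Ridges, rank tests |
|---|---|---|---|---|
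| $M\le n^{1/2}$ | $1$ | $1$ | $1$ | $1$ |
| $n^{1/2}\le M\le n^{3/5}$ | $M^2/n$ | $M^2/n$ | $Mn^{-1/2}$ | $Mn^{-1/2}$ |
| $n^{3/5}\le M\le n/\log n$ | $M^{1/3}$ | $M^2/n$ | $M^{1/2}n^{-1/5}$ | $Mn^{-1/2}$ |

For square peaks the boundary for all tests remains $M^{1/3}$ up to $M=n^3/\log^6n$. For ridges it changes once more, to $M^{1/3}$, at $M=n^{6/5}$, and the theorems apply up to $M=n^{7/5}/\log^2n$.

For lattices of peaks this settles how far the comparison in Section 3 of [16] can be taken in order of magnitude. Down to the width $n^{-3/5}$, a suitable rank test matches any test that does not know the marginals. Below that width, tests that use the smoothness of the marginals improve on all rank tests.

For ridges in the last row, the optimal statistic (23) is a quadratic measure of Rosenblatt's kind, computed after a density estimate of bandwidth $n^{-1/5}$ has been used to remove the oscillation. As a point of reference, the local alternatives in Theorem 3 of [16] have $n\varepsilon^2=1/b$, which is $M$ when the bandwidth equals the width of a square peak.

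We have determined orders of magnitude and not constants. The tests search exponentially long lists and are not proposed as algorithms. Rectangular peaks with $s=1$ are not covered by Theorem 1, because the sum in (6) is then no longer dominated by one end. The range excluded by a3 also remains open.

## REFERENCES

[1] Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Ann. Statist.* **50** 858–879.

[2] Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

[3] Arias-Castro, E., Huang, R. and Verzelen, N. (2020). Detection of sparse positive dependence. *Electron. J. Statist.* **14** 702–730.

[4] Behnen, K. (1971). Asymptotic optimality and ARE of certain rank-order tests under contiguity. *Ann. Math. Statist.* **42** 325–329.

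[5] Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* **26** 1198–1211.

[6] Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. *Ann. Statist.* **49** 2457–2490.

[7] Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* **32** 485–498.

[8] Candès, E. J., Charlton, P. R. and Helgason, H. (2008). Detecting highly oscillatory signals by chirplet path pursuit. *Appl. Comput. Harmon. Anal.* **24** 14–40.

[9] Garsia, A. M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, Reading.

[10] Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.* **26** 1212–1231.

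[11] Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**, no. 2, 3–86.

[13] Lê, K. (2022). Quantitative John–Nirenberg inequality for stochastic processes of bounded mean oscillation. arXiv:2210.15736.

[14] Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *J. Mach. Learn. Res.* **25**, no. 334, 1–62.

[15] McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* **84** 404–414.

[16] Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Ann. Statist.* **3** 1–14.

[17] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

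[18] Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* **35** 876–879.
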